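\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ints}{\mathbb{Z}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Optimal Start Times for Network Maintenance Jobs:\\ Short Proofs of Integrality and Finiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maintenance jobs with release dates and deadlines are to be scheduled on the arcs of a network so that the total flow over time is as large as possible. Boland, Kalinowski and Kaur proved that, without storage at nodes, integer data admit an optimal schedule with integer start times. We obtain this from a single identity: the value of a schedule is the average of the values of its roundings with a common threshold. We also give a short proof of the general form of their theorem, which confines the start times to explicit finite sets for arbitrary real data. Both proofs work directly from the definition of the objective, and both give slightly more than the original statements.
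\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that some arcs of a capacitated network must each be closed once for maintenance. Every closure has a prescribed length and has to fit between a release date and a deadline. The task is to time the closures so that as much flow as possible passes from the source to the sink during the planning horizon. The problem was introduced, in discrete time, in~\cite{BKWZ}.

Boland, Kalinowski and Kaur~\cite{BKK} justified the discrete model for networks that cannot store flow. They showed that some optimal continuous time schedule takes its start times from explicit finite sets (their Lemma~2), and hence that integer data admit an integer optimum (their Proposition~1). The integrality statement was later used by Abed et al.~\cite{Abed} in a proof of inapproximability. The proof in~\cite{BKK} associates a graph with an optimal schedule, joining two jobs if they share a start or completion time. One lemma relates distances in this graph to the finite sets. Another shows that suitable components can be shifted without loss. The components are then shifted repeatedly, and a further argument shows that this process stops.

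Related arguments occur elsewhere in scheduling. Chang, Gabow and Khuller~\cite{CGK} use repeated shifts to obtain integer start times when minimizing active processor time. In project scheduling, the feasible region is divided into polytopes according to the order of the jobs, and their vertices are described by spanning trees; see Neumann, N\"ubel and Schwindt~\cite{NNS} and Gather, Zimmermann and Bartels~\cite{GZB}. That method can also be adapted to the present problem.

The proofs below use no auxiliary graph and no polyhedral theory, and they do not presuppose that an optimum exists. Our contributions are the following.
\begin{enumerate}
\item We prove integrality by exchanging a sum and an integral. Observed only at the times $\theta,1+\theta,2+\theta,\ldots$, any schedule looks like an integer schedule, and averaging over $\theta$ recovers its value. The proof involves no shifting and no iteration. It also shows that \emph{every} optimal schedule remains optimal when all its start times are rounded down.
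\item We prove the statement for real data by sliding all jobs that are not yet fixed as one block, and fixing one job in each round. The number of the round then identifies the finite set containing that job's start time. For $m$ jobs, each start time is a release date or deadline plus a signed sum of at most $m$ processing times; the bound stated in~\cite{BKK} is $2m-1$.
\end{enumerate}
The two proofs are independent, and the second alone implies both statements of~\cite{BKK}.

Rounding with a common threshold is an established way to prove integrality~\cite{BTV}, and it underlies the Lov\'asz extension~\cite{Lovasz}. What we add is that it preserves the present nonlinear objective exactly on average; we do not know an earlier source for this. In the second proof, the observation that the objective is affine under a small common shift is taken from~\cite{BKK}, and is proved again here. Moving in the better of two directions until one more variable can be fixed is familiar from pipage rounding~\cite{AS}. The simplification lies in the choice of the jobs to be moved.

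\section{Problem formulation}\label{sec:problem}

We are given a network with a source, a sink and finite arc capacities, a time horizon $T$, and a set $A_1$ of $m\geqslant1$ arcs that require maintenance. We identify these arcs with their jobs. Job $a$ has processing time $p_a>0$, release date $r_a\geqslant 0$ and deadline $d_a$, where $r_a+p_a\leqslant d_a\leqslant T$. A \emph{schedule} is a vector of start times
\[
\vect t=(t_a)_{a\in A_1}\in X=\prod_{a\in A_1}[r_a,\,d_a-p_a].
\]
We call $t_a$ and $t_a+p_a$ the \emph{endpoints} of job $a$. The set of jobs in progress at time $\tau$ is
\[
J(\vect t,\tau)=\{a\in A_1\ :\ t_a\leqslant\tau<t_a+p_a\}.
\]
For $J\subseteq A_1$, let $F(J)$ be the value of a maximum flow after the arcs in $J$ are deleted. The problem is to maximize
\begin{equation}\label{eq:val}
\val(\vect t)=\int_0^T F\bigl(J(\vect t,\tau)\bigr)\,d\tau
\end{equation}
over $X$. To write this as a sum, list the $2m$ endpoints as $\tau_1\leqslant\cdots\leqslant\tau_{2m}$, breaking ties arbitrarily, and put $\tau_0=0$ and $\tau_{2m+1}=T$. Then
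\begin{equation}\label{eq:sum}
\val(\vect t)=\sum_{i=0}^{2m}(\tau_{i+1}-\tau_i)\,F(J_i),
\end{equation}
where $J_i$ consists of the jobs whose start, but not whose completion, is among the first $i$ endpoints in the list. The sets $J_i$ depend only on the order of the list.

This is the objective of~\cite{BKK} in the case without storage. Indeed, the linear program that defines it there splits into one maximum flow problem for each time interval, with capacities multiplied by the length of the interval, and this gives~\eqref{eq:sum}.

\section{Properties of optimal solutions}\label{sec:properties}

\subsection{Integer data}

In this subsection $T$ and all $r_a$, $d_a$ and $p_a$ are integers; the capacities are arbitrary. For $\vect t\in X$ and $\theta\in[0,1)$, define $\vect t^\theta$ by
\[
t^\theta_a=\lceil t_a-\theta\rceil .
\]
Thus $t_a$ is rounded up if its fractional part exceeds $\theta$, and down otherwise. Since $r_a$ and $d_a-p_a$ are integers, $\vect t^\theta\in X$.

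\begin{lemma}\label{lem:average}
For every $\vect t\in X$ we have $\displaystyle\val(\vect t)=\int_0^1\val(\vect t^\theta)\,d\theta$.
\end{lemma}
\begin{proof}
Let $k$ be an integer. As $k-p_a$ is an integer too,
\[
k-p_a<t_a-\theta\leqslant k\iff k-p_a<\lceil t_a-\theta\rceil\leqslant k.
\]
This says that $J(\vect t,k+\theta)=J(\vect t^\theta,k)$. In the integer schedule $\vect t^\theta$, the set of jobs in progress is constant on $[k,k+1)$. Therefore
\[
\val(\vect t)=\sum_{k=0}^{T-1}\int_0^1F\bigl(J(\vect t,k+\theta)\bigr)\,d\theta
=\int_0^1\sum_{k=0}^{T-1}F\bigl(J(\vect t^\theta,k)\bigr)\,d\theta
=\int_0^1\val(\vect t^\theta)\,d\theta.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:integer}
For integer data there is an optimal schedule with integer start times. Moreover, if $\vect t$ is optimal, then so is every $\vect t^\theta$, and in particular so are $\lfloor\vect t\rfloor$ and $\lceil\vect t\rceil$.
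\end{proposition}
\begin{proof}
By Lemma~\ref{lem:average}, no schedule is better than the best of the finitely many integer schedules. Each rounding of $\vect t$ occurs for an interval of values $\theta$ of positive length. So if their average value is optimal, each of them is optimal.
\end{proof}

\subsection{Arbitrary data}

Now let the data be real numbers. The candidate start times of~\cite{BKK} are defined by $S_0(a)=\{r_a,\,d_a-p_a\}$ and
\begin{equation}\label{eq:sets}
S_{k+1}(a)=S_k(a)\cup\Bigl([r_a,\,d_a-p_a]\cap\bigcup_{b\in A_1\setminus\{a\}}\bigl(S_k(b)+\{0,\ p_b,\ -p_a,\ p_b-p_a\}\bigr)\Bigr),
\end{equation}
with $S(a)=S_{m-1}(a)$. The four offsets are the values of $t_a-t_b$ for which jobs $a$ and $b$ share an endpoint.

\begin{lemma}\label{lem:slide}
For every $\vect t\in X$ there are a schedule $\vect t^*\in X$ with $\val(\vect t^*)\geqslant\val(\vect t)$ and an ordering $a_0,\ldots,a_{m-1}$ of the jobs such that, in $\vect t^*$, each job $a_k$ starts at its release date, ends at its deadline, or shares an endpoint with some $a_j$, $j<k$.
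\end{lemma}
\begin{proof}
We fix the jobs in $m$ rounds, one job per round, and never move a fixed job. Call an unfixed job \emph{tight} if it starts at its release date, ends at its deadline, or shares an endpoint with a fixed job. It is enough to produce a tight job in each round without decreasing the value, for we can then fix that job.

If no job is tight, add the same number $x$ to the start times of all unfixed jobs. Let $\alpha<0<\beta$ be the nearest values of $x$ on either side of $0$ at which some job becomes tight; they exist because the time windows are bounded. For $x\in[\alpha,\beta]$ the schedule stays in $X$. No endpoint passes another, because the unfixed jobs move together and meet no endpoint of a fixed job for $\alpha<x<\beta$. Hence~\eqref{eq:sum} holds throughout $[\alpha,\beta]$ with the same sets $J_i$, and the value is an affine function of $x$. One of $x=\alpha$ and $x=\beta$ is therefore at least as good as $x=0$, and it provides a tight job.
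\end{proof}

\begin{proposition}\label{prop:finite}
There is an optimal schedule $\vect t^*$ with $t^*_a\in S(a)$ for all $a\in A_1$. It can be chosen so that every start time has the form $c+\sum_{b\in A_1}\varepsilon_bp_b$, where $c$ is a release date or a deadline and $\varepsilon_b\in\{-1,0,1\}$.
\end{proposition}
\begin{proof}
For a schedule given by Lemma~\ref{lem:slide}, induction on $k$ shows that $t^*_{a_k}\in S_k(a_k)$. Indeed, either $t^*_{a_k}\in S_0(a_k)$, or $a_k$ shares an endpoint with some $a_j$, $j<k$, in which case $t^*_{a_j}\in S_{k-1}(a_j)$ and~\eqref{eq:sets} applies. So no schedule is better than the best member of the finite set $\prod_a S(a)\subseteq X$, and that member is optimal.

For the second claim, apply Lemma~\ref{lem:slide} to an optimal schedule. One endpoint of $a_k$ is a release date, a deadline or an endpoint of some $a_j$, $j<k$, and the other differs from it by $\pm p_{a_k}$. By induction, both have the form $c+\sum_{j\leqslant k}\varepsilon_jp_{a_j}$ with $\varepsilon_j\in\{-1,0,1\}$.
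\end{proof}

The following example illustrates both proofs.

\begin{example}
Take a path consisting of two arcs $a$ and $b$ of capacity $1$, with $T=4$. Both jobs have release date $0$, deadline $4$ and processing time $2$. The value of a schedule is the time for which both arcs are open, so $\vect t=(1/4,\,3/4)$ has value $3/2$. Its roundings are $(1,1)$, $(0,1)$ and $(0,0)$. They have weights $1/4$, $1/2$, $1/4$ and values $2$, $1$, $2$, and their average is again $3/2$.

In the proof of Lemma~\ref{lem:slide}, the first round may slide both jobs to $(0,\,1/2)$, which leaves the value unchanged, and fix $a$. In the second round $t_b$ ranges over $[0,2]$ and the value is $2-t_b$, so the process ends at $(0,0)$.
\end{example}

\section{Extensions}\label{sec:extensions}

No property of maximum flows was used in Section~\ref{sec:properties}. Both propositions therefore hold for the objective~\eqref{eq:val} with any real function $F$ of the set of jobs in progress. This covers several jobs on one arc, jobs on nodes, jobs that only reduce a capacity, and the non-preemptive connectivity problems of~\cite{Abed}.

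Proposition~\ref{prop:integer} also holds for feasible instances with the precedence and resource constraints discussed in~\cite{BKK}. A precedence constraint $t_a+p_a\leqslant t_b$ is inherited by $\vect t^\theta$, because rounding is monotone and commutes with adding the integer $p_a$. A restriction on which jobs may run together is inherited because $J(\vect t^\theta,k)=J(\vect t,k+\theta)$.

\section{Conclusions}

Integrality and finiteness both come from the fact that the flow rate at any moment depends only on the jobs then in progress. Storage destroys this property, and Example~1 of~\cite{BKK} shows that it can force a fractional start time on integer data. For that case a separate result of~\cite{BKK} gives rational optimal start times, with denominators independent of the job parameters. We have not treated it here, and it would be interesting to know how large these denominators must be.

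\end{document}
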